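# Stabilizing a barely unstable system with a random gain: a two-thirds law for evenly spaced bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how few bits per time-step keep the second moment of $X_{n+1}=A_nX_n+W_n-U_n$ bounded when it is only slightly unstable. The gains are i.i.d. and hidden from the controller, with $A_n=e^{\varepsilon/2}B_n$ and $\mathbb E B_n^2=1$. We assume that $B_n$ has positive mean and a density that is $O(|b|^{-3})$, that the noise is nondegenerate, and that both have a moment of order above two. Transmission times are fixed in advance.

For a known gain, the required rate is proportional to $\varepsilon$. For a random gain, its order as $\varepsilon\to0$ depends on the schedule. Evenly spaced single bits need a rate of order $\varepsilon^{2/3}$, evenly spaced packets of the best size need $\varepsilon\log(1/\varepsilon)$, and single bits sent in bursts need only order $\varepsilon$. In the first two cases our strategy and converse agree in the leading constant.

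## 1. Introduction

For a linear system with a known gain, the data-rate theorems [1]–[3] reduce a noiseless channel to one number, its average bit rate. This paper shows that the reduction fails by an unbounded factor when the gain is random. We consider the scalar system

$$X_{n+1}=A_nX_n+W_n-U_n,\qquad X_0=0,\tag{1}$$

where $(A_n)$ and $(W_n)$ are independent i.i.d. sequences. An encoder watches the state, and a controller chooses $U_n$ from the symbols the encoder has sent. The system is *stabilizable* if the pair can achieve $\sup_n\mathbb EX_n^2<\infty$.

Kostina, Peres, Ranade and Sellke [4] proved that some finite number of bits per step suffices, even for unbounded gains, if $\operatorname{Var}A_n<1$ and the gain and noise have a moment of order above four. We look at the other end of the range of rates. No communication is needed when $\mathbb EA_n^2<1$. How rarely may the encoder speak when $\mathbb EA_n^2$ is just above $1$?

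Write $A_n=e^{\varepsilon/2}B_n$ with $\varepsilon>0$. The laws $B$ and $W$ are fixed and satisfy the following throughout.

**Assumption A.** $B$ has a density $f$ with $\sup_b|b|^3f(b)<\infty$, and $\mathbb EB^2=1$, $\mu:=\mathbb EB>0$. The noise $W$ has mean zero and positive variance. Both have a finite $p$-th moment for some $p>2$.

This allows Gaussian, uniform and lognormal gains. Put

$$\sigma^2=1-\mu^2,\qquad m=\mathbb E[B^2\ln|B|],\qquad s^2=\mathbb E[B^2(\ln|B|-m)^2].$$

Let $\nu=2$ if $B$ takes both signs, and $\nu=1$ if $B>0$ almost surely. We compare the infimal stabilizing rates, in bits per step, for three kinds of schedule:

- $R_{\rm bit}$: one bit every $T$ steps, for some $T$.
- $R_{\rm pkt}$: one of $M$ symbols every $T$ steps, for some $M$ and $T$, at rate $(\log_2M)/T$.
- $R_{\rm any}$: one bit at each time in an arbitrary periodic set.

**Theorem 1.1.** *Under Assumption A, as $\varepsilon\downarrow0$,*

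$$R_{\rm bit}\sim\Big(\frac{\nu s\,\varepsilon}{2\mu^2\gamma_2}\Big)^{2/3},\qquad R_{\rm pkt}\sim\frac{\varepsilon\log_2(1/\varepsilon)}{2\ln(1/\sigma^2)},\qquad \frac{\varepsilon}{2\ln2}\le R_{\rm any}=O(\varepsilon).$$

*Here $\gamma_2\in[0.297,\,0.399]$ is an absolute constant.*

The constants $\gamma_M$ are values of a tracking game for the Gaussian random walk, defined in Section 2. Behind Theorem 1.1 is a data-rate theorem for long periods and every alphabet size. Let $\phi$ be the standard normal density, let $g(\rho)=2\rho\tanh\frac1{2\rho}$ with $g(0)=0$, and define

$$G(x)=\sup\Big\{\int g(\rho(z))\phi(z)\,dz:\ \rho\ge0,\ \int\rho\le x\Big\},\qquad \Psi(x)=-\ln\big(1-\mu^2G(x)\big).$$

**Theorem 1.2.** *Let Assumption A hold, fix $\eta\in(0,1)$, and suppose one of $M$ symbols is sent every $T$ steps. The system is stabilizable if $\varepsilon T\le(1-\eta)\Theta_-$, and is not stabilizable if $\varepsilon T\ge(1+\eta)\Theta_+$, in each of these cases.*

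*(a) $M\ge2$ is fixed, $T$ is sufficiently large, and*
$$\Theta_-=\Theta_+=\frac{2\mu^2\gamma_M}{\nu s\sqrt T}.$$

*(b) $\min(M,T)$ is sufficiently large, and*
$$\Theta_-=\Psi\Big(\frac M{2s\sqrt T}\Big),\qquad\Theta_+=\Psi\Big(\frac M{\nu s\sqrt T}\Big).$$

The bounds in (b) coincide when the gain takes both signs. For comparison, a known gain $e^{\varepsilon/2}$ with Gaussian noise has the threshold $\varepsilon T=2\ln M$, by [3] applied to the sampled system.

### A. Strategy overview

For small $\varepsilon$, the uncontrolled state has a bounded first moment, and its second moment is carried by rare trajectories. We therefore weight trajectories by $X^2$. Under this weighting $\ln|X_n|$ is essentially a random walk, so after $T$ silent steps it is spread over a range of order $\sqrt T$.

A control helps appreciably only if it matches the state to within a constant factor. One symbol selects among $M$ controls, so it removes a fraction of order $\min(1,M/\sqrt T)$ of the second moment. Balancing this against the growth $\varepsilon T$ gives the exponent $2/3$.

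With a fixed alphabet, the same symbols must both trigger controls and track the walk. A control much larger than the state is very costly, so each symbol may be sent only when the walk is above the level of its control. This is the rule of the tracking game.

The converse must handle a controller that acts at every step, and that might disturb the state on purpose to make it easier to describe. We show that this does not change the leading term.

### B. Related work

The necessary condition $\operatorname{Var}A_n<1$ is the uncertainty threshold of Athans, Ku and Gershwin [5]. Martins, Dahleh and Elia [6] combined uncertain gains with a rate limit. Kostina, Peres, Rácz and Ranade [7] gave a converse and a variable-rate strategy for (1). The fixed-rate strategy of [4] uses an unspecified large integer rate, and [4] leaves open the gap to that converse. As far as we know, the limit of vanishing rate has not been studied for this system.

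The closest work on schedules is by Okano and Ishii [8]. For plants with parameters in known intervals, they observed that the length of a time-sharing cycle affects the required average rate, and that overly long cycles fail at every rate. For tracking a Wiener process, Guo and Kostina [9] found it best to send one-bit messages as often as the rate permits. Theorem 1.1 shows the opposite preference for a barely unstable random gain.

Several of our tools are borrowed. Zooming is due to Brockett and Liberzon [10], the normal and emergency modes follow [4], and scheduled magnitude tests follow [3]. Geometrically spaced levels appear in Elia and Mitter [11]. Tilting by a power of the gain is standard for random affine recursions [12].

## 2. Setup

At times $0,T,2T,\dots$ the encoder sends a symbol from $\{0,\dots,M-1\}$, chosen as a function of the states so far. The control $U_n$ is a function of the symbols sent up to and including time $n$. We write

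$$\tau=s\sqrt T,\qquad\delta=\min(1,M/\sqrt T),\qquad\beta=\mathbb E|B|<1,\qquad\chi(r)=(2r-r^2)^+.$$

The function $g$ is concave and increases to $1$, with $g(\rho)\le2\rho$. Hence $G$ is concave and increases to $1$. Both $G(x)$ and $\Psi(x)$ are within constant factors of $\min(1,x)$, and $\Psi(\infty)=\ln(1/\sigma^2)$.

Most of the analysis concerns the *normalized noiseless system* and its *scale*:

$$Z_{n+1}=B_nZ_n-u_n,\qquad S_j=\frac{\ln|Z_{jT}|-jmT}{\tau}.\tag{2}$$

**Definition 1 (tracking game).** A *tree* of depth $L$ assigns a threshold $z(\mathbf y)\in[-\infty,\infty)$ to each string $\mathbf y$ of $1$ to $L$ symbols. Strings ending in $0$ have threshold $-\infty$. Let $(S_j)$ be a random walk with standard normal steps. At stage $j=1,\dots,L$, the encoder sees $S_j$ and sends $Y_j$, subject to the rule $z(Y^j)\le S_j$, where $Y^j=Y_1\cdots Y_j$. The reward is

$$\sum_{j=1}^L\sum_{y=0}^{M-1}\phi\big(z(Y^{j-1}y)-S_{j-1}\big).\tag{3}$$

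The best expected reward $J_0(x)$ from $S_0=x$ is given by $J_L=0$ and

$$J_{j-1}(\mathbf y,x)=\sum_y\phi(z(\mathbf yy)-x)+\int\phi(x'-x)\max_{y:\,z(\mathbf yy)\le x'}J_j(\mathbf yy,x')\,dx'.\tag{4}$$

The *optimal encoder* sends the least maximizer in (4). Let $V_L$ be the supremum of $J_0(0)$ over trees of depth $L$, and set

$$\gamma_M=\inf_{L\ge1}V_L/L.$$

From (4), $0\le J_j\le ML$ and $J_0$ is $ML$-Lipschitz.

## 3. Description of the Strategy

Time is cut into blocks of $N$ periods. The first four symbols of a block select a mode, and the rest are available to a block code.

**Definition 2.** A *block code* of length $N$ for (2) sends symbols at the times $jT$, $4\le j<N$. It applies $u_{jT}=\mu c_j$ at those times and no other control. The *level* $c_j$ is determined by the symbols so far, and must satisfy $|c_j|\le2|Z_{jT}|$ for every sequence of states. We put $c_j=0$ for $j<4$. The code has *contraction* $\Delta$ if

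$$\mathbb EZ_{NT}^2\le e^{-\Delta}Z_0^2\qquad\text{for every }Z_0>0\text{ with }|S_0|\le N^2.$$

### A. The modes

Both parties hold a guess $\ell>0$ of the size of the state, initially $1$. Let $H$ be a large constant. Suppose a block begins at time $t$ in state $x$, and put $d=\tau^{-1}\ln(|x|/\ell)$. The first four symbols report whether $|x|\le H$, whether $|d|\le N^2$, and the signs of $x$ and $d$, with $\operatorname{sgn}0=1$.

**Case 1 (normal mode): $|x|>H$ and $|d|\le N^2$.** Run the block code on $Z_n=\operatorname{sgn}(x)e^{-\varepsilon n/2}X_{t+n}/\ell$, applying $U_{t+n}=\operatorname{sgn}(x)\,\ell\,e^{\varepsilon(n+1)/2}u_n$. Note that $S_0=d$.

**Case 2 (emergency mode): $|x|>H$ and $|d|>N^2$.** Apply no control.

**Case 3 (reset): $|x|\le H$.** Apply no control, and take $\ell'=1$ as the next guess.

In Cases 1 and 2, the next guess is given by

$$\ln\ell'=\ln\ell+(m+\varepsilon/2)NT+\tfrac12N^2\tau\operatorname{sgn}d.\tag{5}$$

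### B. The code for a fixed alphabet

Take the tree of depth $N-1$ from Lemma 4.5 below. At stage $j$, symbol $y$ has threshold $z_y=z(Y^{j-1}y)$ and stands for the level

$$c_{j,y}=2\exp(jmT+\tau z_y).$$

If $z_y$ is finite, its *window* is $[z_y,z_y+T^{-1/4}]$. The windows at a given stage are disjoint for large $T$.

If $S_j$ lies in the window of $y$, the encoder sends $y$ when $Z_{jT}>0$, and $0$ otherwise. If $S_j$ lies in no window, it acts as the optimal encoder of the game. The rule of the game guarantees $|c_j|\le2|Z_{jT}|$.

### C. The code for a large alphabet

Let $k=\lfloor M/2-M^{4/5}\rfloor$. Let $\mathcal C$ be a set of at most $k$ positive numbers that attains the supremum in Lemma 4.2 up to $o(\delta)$. Let $\Gamma=\{e^{\tau i/\sqrt M}:i\in\mathbb Z,\ |i|\le M^{3/4}\}$. The levels at stage $j$ are

$$\{0\}\ \cup\ \pm e^{jmT}\Gamma\ \cup\ \pm e^{mT}|c_{j-1}|\,\mathcal C.$$

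For large $M$ there are at most $M$ of them. The encoder names the one nearest to $Z_{jT}$. Since $0$ is a level, $0\le c_j/Z_{jT}\le2$.

## 4. Preparations for Analysis

### A. A tilted law

A *tilted gain* has density $b^2f(b)$. The logarithm of its modulus has mean $m$, variance $s^2$, and a bounded density, by Assumption A. We use $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for tilted measures.

**Lemma 4.1.** *Let $\Pi$ be a product of $n=T-O(T^{1/4})$ independent tilted gains. For each of its $\nu$ possible signs, the density of $(\ln|\Pi|-mT)/\tau$ restricted to that sign tends to $\phi/\nu$, uniformly and in $L^1$. Moreover, uniformly in $c\ne0$,*

$$\tilde{\mathbb E}\,\chi(c/\Pi)\le\frac2{\nu\tau}\Big[\phi\Big(\frac{\ln|c|-mT}\tau\Big)+o(1)\Big],\tag{6}$$

*with equality if $c>0$ or $\nu=2$.*

*Proof.* Gnedenko's local limit theorem [13, Ch. VII] states that standardized sums of i.i.d. variables with finite variance and bounded density have densities converging uniformly to $\phi$. This handles the sum over signs.

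If $\nu=2$, the difference of the two restricted densities of $\ln|\Pi|$ has Fourier transform $\psi^n$, where $\psi(t)=\tilde{\mathbb E}[\operatorname{sgn}(B)|B|^{it}]$. The function $\psi$ is continuous, square integrable, vanishes at infinity, and has modulus below $1$ everywhere. Fourier inversion makes the difference uniformly exponentially small.

Scheffé's lemma gives convergence in $L^1$. Finally, (6) follows from $\int\chi(e^{-t})\,dt=\int_0^2(2-r)\,dr=2$. ∎

We will use the two modes of convergence together. If $0\le F\le1$ and $\int F=O(M/\tau)$, then changing a density by $o(1)$, both uniformly and in $L^1$, changes the mean of $F$ by $o(\delta)$.

For a block code, put $r_j=c_j/Z_{jT}$ and $a_j=\mu^2(2r_j-r_j^2)$. The step at time $jT$ multiplies the state by $B_{jT}-\mu r_j$, whose conditional second moment is $1-a_j\ge\sigma^2$. Define

$$d\tilde{\mathbb P}=\frac{Z_{NT}^2}{Z_0^2\prod_j(1-a_j)}\,d\mathbb P,\qquad\text{so that}\qquad\mathbb EZ_{NT}^2=Z_0^2\,\tilde{\mathbb E}\prod_{j<N}(1-a_j).\tag{7}$$

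Under $\tilde{\mathbb P}$, the gain $B_{jT}$ has conditional density $(b-\mu r_j)^2f(b)/(1-a_j)$. Every other gain is a tilted gain independent of the past. Since $|r_j|\le2$, the conditional laws of $\ln|B_{jT}-\mu r_j|$ form a tight family. Lemma 4.1 therefore gives, uniformly over the past up to time $(j-1)T$:

$$\text{the conditional density of }S_j-S_{j-1}\text{ tends to }\phi\text{, uniformly and in }L^1.\tag{8}$$

### B. Placing many levels

For a finite set $\mathcal C\subset(0,\infty)$, let $F_{\mathcal C}(z)=\max_{c\in\mathcal C}\chi(ce^{-\tau z})$. Then $0\le F_{\mathcal C}\le1$ and $\int F_{\mathcal C}\le2|\mathcal C|/\tau$.

**Lemma 4.2.** *As $\min(k,\tau)\to\infty$, we have $\sup_{|\mathcal C|\le k}\int F_{\mathcal C}\,\phi\sim G(k/\tau)$.*

*Proof.* Call $\tau^{-1}\ln c$ the position of $c$. Between adjacent positions at distance $h/\tau$, one of these two levels attains the maximum. They switch where their values of $r=ce^{-\tau z}$ are $1-\theta$ and $1+\theta$, with $\theta=\tanh(h/2)$. The integral of $F_{\mathcal C}$ over the gap is thus

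$$\frac1\tau\int_{1-\theta}^{1+\theta}(2-r)\,dr=\frac2\tau\tanh\frac h2.$$

By concavity of $\tanh$, an interval $I$ of length $b$ containing $i$ positions satisfies

$$\int_IF_{\mathcal C}\le b\,g\Big(\frac i{\tau b}\Big)+\frac4\tau,\tag{9}$$

where the last term covers the two end pieces. Conversely, for real $i>0$, placing $\lceil i\rceil+1$ equally spaced positions across $I$ gives $\int_IF_{\mathcal C}\ge b\,g(i/(\tau b))$.

Fix an integer $q$ and cut $[-q,q]$ into $2q^3$ intervals of length $b=q^{-2}$. On each, $\phi$ varies by a factor of at most $e^{1/q}$. The complement of $[-q,q]$ contributes $O(e^{-q^2/2})\min(1,k/\tau)$ to $\int F_{\mathcal C}\phi$, and likewise to $\int g(\rho)\phi$ whenever $\int\rho\le k/\tau$.

For the upper bound, use (9) and set $\rho=i/(\tau b)$ on each interval. The error $O(q^3/\tau)$ is $o(\min(1,k/\tau))$.

For the lower bound, take any $\rho$ with $\int\rho\le(k-4q^3)/\tau$, and use $i=\tau\int_I\rho$ on each $I$. This needs at most $k$ levels, and Jensen's inequality gives $\int_IF_{\mathcal C}\ge\int_Ig(\rho)$. Concavity gives $G((k-4q^3)/\tau)\sim G(k/\tau)$. Now let $q\to\infty$. ∎

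### C. Three facts about the game

**Lemma 4.3.** *For $M\ge2$, we have $\sqrt{2/\pi}-\frac12\le\gamma_M\le(M-1)/\sqrt{2\pi}$.*

*Proof.* The upper bound is immediate from (3). For the lower bound we use delta modulation. Only the symbol $1$ has a finite threshold $z_j$, and $z_1=0$. Send $1$ if $d_j=S_j-z_j\ge0$ and $0$ otherwise, and set $z_{j+1}=z_j+\operatorname{sgn}d_j$. Then

$$\mathbb Ed_{j+1}^2=\mathbb Ed_j^2-2\,\mathbb E|d_j|+2.$$

Since $\mathbb Ed_1^2=1\le\mathbb Ed_{L+1}^2$, we get $\sum_{j\le L}\mathbb E|d_j|\le L$.

For a standard normal $\zeta$, the even function $\phi(x)+\frac12\mathbb E|x+\zeta|$ has derivative $\int_0^x\phi-x\phi(x)\ge0$ for $x\ge0$. It is therefore at least its value $\sqrt{2/\pi}$ at zero. Taking $x=S_{j-1}-z_j$ shows that stage $j$ earns at least $\sqrt{2/\pi}-\frac12\mathbb E|d_j|$ on average. Sum over $j$. ∎

**Lemma 4.4.** *Fix a tree of depth $L$. Let $(S_j,Y_j)$ be any adapted process with $S_0$ fixed, whose increments $S_j-S_{j-1}$ have conditional laws within $\eta$ of standard normal in total variation.*

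*(i) If the rule is broken with probability at most $\eta$, the mean of (3) is at most $J_0(S_0)+2ML^2\eta$.*

*(ii) If the symbols depart from the optimal encoder with probability at most $\eta$, the mean of (3) is at least $J_0(S_0)-2ML^2\eta$.*

*Proof.* By (4), $\mathbb EJ_{j-1}(Y^{j-1},S_{j-1})$ is within $ML\eta$ of the mean reward of stage $j$ plus $\mathbb E\max_yJ_j(Y^{j-1}y,S_j)$, where $y$ ranges over the allowed symbols. Replacing the maximizer by $Y_j$ costs at most another $ML\eta$ in the required direction. Sum over $j$. ∎

The next lemma says that the starting point need not be known.

**Lemma 4.5.** *Fix $M$ and $\eta>0$. For large $N$ there is a tree of depth $N-1$ with $J_0(x)\ge(\gamma_M-\eta)N$ for all $|x|\le N^2$. Its finite thresholds following any given string are distinct. Its first three stages have only infinite thresholds, and their symbols are ignored.*

*Proof.* Let $b=\lceil3\log_2N\rceil$. From stage $4$ on, with all thresholds at $-\infty$, the encoder makes repeated attempts to synchronize. It rounds the current position to the nearest multiple $v$ of $N^{-1/4}$ in $[-2N^2,2N^2]$ and sends $v$ in $b$ bits. One more bit reports whether the walk is now within $N^{-1/4}$ of $v$.

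An attempt begun in $[-2N^2,2N^2]$ succeeds with conditional probability at least a constant times $N^{-1/4}b^{-1/2}$. So, with probability $1-o(1)$ uniformly in $x$, some attempt succeeds by stage $\sqrt N$.

At the first success, attach a tree of depth $L=N-1-\lfloor\sqrt N\rfloor$ with value at least $\gamma_ML-1$, shifted by $v$. Pad with infinite thresholds. By the Lipschitz bound, the inexact start costs at most $MLN^{-1/4}$. The expected reward is thus at least $\gamma_MN-o(N)$.

Finally, separate equal thresholds by lowering them slightly. This keeps every allowed symbol allowed and changes the reward arbitrarily little. ∎

## 5. Analysis of the Algorithm

We measure progress at the start of each block by

$$\Phi=x^2(1+\omega),\qquad\omega=\delta\exp\big(|d|-\tfrac34N^2\big),$$

with $\Phi=0$ when $x=0$. Primes denote values at the start of the next block, and expectations of primed quantities are conditional on $x$ and $\ell$.

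**Theorem 5.1.** *For each $C_0$ there are $N_0$ and $T_0$, not depending on $M$, with the following property. Suppose $N\ge N_0$, $T\ge T_0$ and $0\le\varepsilon T\le C_0\delta$. Suppose the block code has contraction $\Delta\ge\varepsilon NT+\delta$.*

*(i) Without additive noise, $\mathbb E\Phi'\le(1-\delta/4)\Phi$ in Cases 1 and 2, for any $H\ge0$.*

*(ii) With additive noise and $H$ sufficiently large, the strategy stabilizes (1).*

The two codes supply the required contraction.

**Lemma 5.2.** *Fix $M$ and $\eta>0$. For $N$ large and then $T$ large, the code of Section 3B has contraction $(1-\eta)N\cdot2\mu^2\gamma_M/(\nu\tau)$.*

**Lemma 5.3.** *Fix $\eta>0$. For $N$ large and then $\min(M,T)$ large, the code of Section 3C has contraction $(1-\eta)N\,\Psi(M/(2\tau))$.*

*Proof of achievability in Theorem 1.2.* In either case, $c_0\delta\le\Theta_-\le C_0\delta$ for positive constants $c_0,C_0$. Apply the appropriate lemma with $\eta/2$, taking $N\ge\max(N_0,2/(\eta c_0))$. If $\varepsilon T\le(1-\eta)\Theta_-$, then $\Delta-\varepsilon NT\ge\eta N\Theta_-/2\ge\delta$. Theorem 5.1 applies. ∎

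### A. Proof of Theorem 5.1

(i) Here $C$ denotes constants that do not depend on $M$, $N$ or $T$. For small $|\theta|$ we have $\mathbb E|B|^{2+\theta}\le e^{m\theta+C\theta^2}$, and $\mathbb E|B-\mu r|^{2+\theta}\le C$ whenever $|r|\le2$. Multiplying these bounds along the block with $\theta=\pm1/\tau$ gives

$$\mathbb E\big[Z_{NT}^2\,e^{|S_N-S_0|}\big]\le C^NZ_0^2,\tag{10}$$

whether or not the code is used. By (5), $d'=S_N-\frac12N^2\operatorname{sgn}d$. Also $e^{\varepsilon NT}\le1+e^{C_0N}\delta$. Hence

$$\mathbb E[x'^2\omega']\le C^N\delta x^2\exp\Big(\big||d|-\tfrac12N^2\big|-\tfrac34N^2\Big).$$

In normal mode, $\mathbb Ex'^2\le e^{-\delta}x^2\le(1-\delta/2)x^2$. For large $N$ this gives

$$\mathbb E\Phi'\le x^2\big(1-\delta/2+C^Ne^{-N^2/4}\delta\big)\le(1-\delta/4)\Phi.$$

In emergency mode, $\omega\ge\delta e^{N^2/4}$, so

$$\mathbb E\Phi'\le x^2\big(1+C^N\delta+C^Ne^{-N^2/2}\omega\big)\le x^2(1+\omega/2)\le(1-\delta/4)\Phi.$$

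(ii) Fix every parameter except $H\ge1$, and let constants depend on the fixed parameters. We compare the noisy and noiseless blocks started from the same $x$ and $\ell$, with $|x|>H$.

While their histories agree, they use the same control. The total variation distance between their next states is then that between $A$ and $A+W/X_n$, with $X_n$ held fixed. It tends to zero as $|X_n|\to\infty$, because $A$ has a density.

In the noiseless block, the conditional probability of $|X_{n+1}|\le a|X_n|$ is at most $\sup_b\mathbb P(|A-b|\le a)$, which vanishes with $a$. So the smallest $|X_n|$ in that block tends to infinity in probability as $H\to\infty$. The two blocks can therefore be coupled to agree with probability tending to $1$, uniformly in $x$ and $\ell$.

In both blocks $|U_n|\le C|X_n|$, and so $\mathbb E|x'/x|^p\le C$. Moreover,

$$\Phi'/\Phi\le C\big(1+|x'/x|^{2+1/\tau}\big).$$

We may choose $T_0$ so that $1/\tau<\min(1,p-2)$. Then the ratios $\Phi'/\Phi$ are uniformly integrable. With the coupling, (i) yields $\mathbb E\Phi'\le(1-\delta/8)\Phi$ for $|x|>H$, once $H$ is large.

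In Case 3 we have $|x|\le H$ and $\ell'=1$, so $\mathbb E\Phi'$ is at most a constant depending on $H$. Thus the mean of $\Phi$ is bounded over all blocks. Since $x^2\le\Phi$ and $|U_n|\le C|X_n|$, the second moment is bounded inside the blocks as well. ∎

### B. Proofs of Lemmas

In both proofs $N$ is fixed, and all errors are uniform over $|S_0|\le N^2$.

*Proof of Lemma 5.2.* If $S_j<z_y$, then $|c_{j,y}/Z_{jT}|>2$ and $\chi(c_{j,y}/Z_{jT})=0$. If $S_j$ is above the window of $y$, then $|c_{j,y}/Z_{jT}|\le2e^{-sT^{1/4}}$. The encoding rule therefore gives, in every case,

$$a_j=\mu^2\sum_y\chi(c_{j,y}/Z_{jT})+O\big(e^{-sT^{1/4}}\big).$$

By (6), the conditional mean of $|a_j|$ given the past up to time $(j-1)T$ is $O(1/\tau)$. Expanding the product in (7),

$$\mathbb EZ_{NT}^2/Z_0^2=1-\sum_j\tilde{\mathbb E}a_j+O(\tau^{-2}).$$

By (8), some window is hit with $\tilde{\mathbb P}$-probability $O(T^{-1/4})$. If $\nu=1$, the state changes sign at step $jT$ with conditional probability at most $r_j^2/\sigma^2$. In that case it stays positive throughout with probability $1-o(1)$.

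Now apply the equality in (6), conditionally on the past up to time $(j-1)T+1$. The tight term $\ln|B_{(j-1)T}-\mu r_{j-1}|$ is negligible after division by $\tau$, so

$$\sum_j\tilde{\mathbb E}a_j=\frac{2\mu^2}{\nu\tau}\Big[\tilde{\mathbb E}\sum_{j,y}\phi\big(z(Y^{j-1}y)-S_{j-1}\big)+o(1)\Big].$$

By Lemma 4.4(ii), the bracket is at least $J_0(S_0)-o(1)$. Lemma 4.5 finishes the proof. ∎

*Proof of Lemma 5.3.* Choosing the nearest level makes $a_j=\mu^2\max_c\chi(c/Z_{jT})\ge0$, where $c$ ranges over the levels of stage $j$.

Let $j\ge5$, and consider the event $|S_{j-1}|\le M^{1/4}-1$. It has $\tilde{\mathbb P}$-probability $1-o(1)$. On this event, $c_{j-1}$ lies between the two levels from $\Gamma$ that surround $Z_{(j-1)T}$. Hence

$$a_j\ge\mu^2F_{\mathcal C}(S_j-S_{j-1}+h),$$

where $|h|\le M^{-1/2}$ and $h$ is determined at time $(j-1)T$. By (8) and Lemma 4.2, the conditional mean of $a_j$ is then at least $q-o(\delta)$, where $q=\mu^2G(M/(2\tau))=O(\delta)$.

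Consequently $\pi_j=\tilde{\mathbb E}\prod_{i\le j}(1-a_i)$ satisfies $\pi_j\le(1-q)\pi_{j-1}+o(\delta)$. Since $\pi_4\le1$ and $1-q\ge\sigma^2$, equation (7) gives contraction $(N-5)\Psi(M/(2\tau))-o(\delta)$. This suffices for $N>5/\eta$. ∎

## 6. The Converse

Fix $L$, and put $K=\lceil T^{1/4}\rceil$ and $n_*=LT+1$.

**Definition 3.** Start (2) from $Z_K=1$, send symbols at times $T,\dots,LT$, and require $u_n=0$ for $n<T$. Later controls may be any functions of the symbols received. The encoder may use all past gains, as well as randomness independent of the gains. Let $D_L\le1$ be the infimum of $\mathbb EZ_{n_*}^2$.

**Lemma 6.1.** *Suppose (1) is stabilizable and $T$ exceeds a constant depending on $L$ but not on $M$. Then $e^{\varepsilon LT}(D_L-1/T)\le1$.*

**Lemma 6.2.** *(a) For fixed $M$ and $L$, as $T\to\infty$, we have $D_L\ge1-\frac{2\mu^2}{\nu\tau}(V_L+o(1))$.*

*(b) As $\min(M,T)\to\infty$, we have $D_1\ge1-\mu^2G(M/(\nu\tau))-o(\delta)$.*

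*Proof of the converse in Theorem 1.2.* Combine the lemmas, noting that $1/T=o(\delta)$. For (a), choose $L$ with $V_L/L\le(1+\eta/2)\gamma_M$. For (b), take $L=1$. ∎

### A. A bound on the controls

A controller with only $L$ messages cannot undo large actions, because the gain randomizes their effect.

**Proposition 6.3.** *Let $Z_{n+1}=B_nZ_n+w_n-u_n$ be square integrable on a time interval that ends at $n_*$ and contains at most $L$ transmissions. Suppose $u_n$ is a function of the symbols sent up to time $n$. Suppose $B_n$ and the centered noise $w_n$ are independent of each other and of the states and symbols up to time $n$. Then*

$$\sum_{n<n_*}(\mathbb Eu_n^2+\mathbb Ew_n^2)\le C_L\,\mathbb EZ_{n_*}^2,$$

*where $C_L$ depends only on $L$ and $\sigma$.*

*Proof.* Let $\hat Z_n$ be the conditional mean of $Z_n$ given the symbols up to time $n$. Let $v_n$ be the expected conditional variance of $Z_n$ given the symbols before time $n$. Then

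$$v_{n+1}=\mathbb E(Z_n-\hat Z_n)^2+\sigma^2\mathbb E\hat Z_n^2+\mathbb Ew_n^2.$$

The first term equals $v_n$ unless $n$ is a transmission time. At such a time, $v_{n+1}\ge\sigma^2\mathbb EZ_n^2\ge\sigma^2v_n$. Thus $\max_nv_n\le\sigma^{-2L}\mathbb EZ_{n_*}^2$. Summing between transmissions gives

$$\sum_{n<n_*}(\sigma^2\mathbb E\hat Z_n^2+\mathbb Ew_n^2)\le(L+1)\max_nv_n.$$

Finally, $\mu\hat Z_n-u_n$ is a conditional mean of $\hat Z_{n+1}$, so $\|u_n\|_2\le\|\hat Z_n\|_2+\|\hat Z_{n+1}\|_2$. ∎

### B. Proofs of Lemmas

*Proof of Lemma 6.1.* The process $Z_n=e^{-\varepsilon n/2}X_n$ obeys the recursion in Proposition 6.3. Fix an integer $b\ge0$, condition on the symbols up to time $bLT$, and call that time $0$. Rescale so that $\operatorname{Var}Z_1=1$. We claim that

$$\mathbb E\operatorname{Var}(Z_{n_*}\mid\text{symbols up to time }LT)\ge D_L-1/T.\tag{11}$$

If $D_L>1/T$, iterating (11) gives $\mathbb EX_{bLT+1}^2\ge[e^{\varepsilon LT}(D_L-1/T)]^b\operatorname{Var}W$, which proves the lemma. Otherwise the lemma is trivial.

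To prove (11), change $u_{LT}$ so that its left side equals $\mathbb EZ_{n_*}^2$. We may assume this is at most $1$. Proposition 6.3 and the Cauchy–Schwarz inequality give

$$\sum_n(\|u_n\|_2+\|w_n\|_2)\le h:=C\sqrt T,$$

with $C$ depending only on $L$ and $\sigma$.

Condition on the past up to time $K$. Keep the symbols as they are, but delete from the recursion the noises at times $n\ge K$ and the deterministic controls at times $K\le n<T$. This changes $Z_{n_*}$ by at most $h$ in conditional $L^2$ norm. What remains is $Z_K$ times an instance of Definition 3, with the noises serving as the encoder's randomness. Therefore

$$\mathbb EZ_{n_*}^2\ge\mathbb E\big[\big((\sqrt{D_L}\,|Z_K|-h)^+\big)^2\big].$$

Now condition only on the gains and noises at times $1,\dots,K-1$. Then $Z_K$ is $\Pi Z_1$ plus a constant, where $\Pi=B_1\cdots B_{K-1}$. Its conditional $L^2$ norm is at least $|\Pi|$. The triangle inequality gives

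$$\mathbb EZ_{n_*}^2\ge\mathbb E\big[\big((\sqrt{D_L}\,|\Pi|-h)^+\big)^2\big]\ge D_L-2h\beta^{K-1}.$$

The last term is below $1/T$ for large $T$. ∎

*Proof of Lemma 6.2.* Let $P_n=B_K\cdots B_{n-1}$ and $d\tilde{\mathbb P}=P_{n_*}^2\,d\mathbb P$. Under $\tilde{\mathbb P}$ the gains are independent and tilted, with

$$\tilde{\mathbb E}B^{-1}=\mu,\qquad\tilde{\mathbb E}|B|^{-1}=\beta,\qquad\tilde{\mathbb E}B^{-2}=1.$$

We begin with (b). Writing $u_T=\mu c$, we have $\mathbb EZ_{T+1}^2\ge1-\mu^2\tilde{\mathbb E}\chi(c/P_T)$. Suppose $c$ takes $k_+$ positive and $k_-$ negative values, so that $k_++k_-\le M$. Lemmas 4.1 and 4.2 give

$$\tilde{\mathbb E}\chi(c/P_T)\le\frac1\nu\sum_\pm G\Big(\frac{k_\pm+\lceil\sqrt M\rceil}\tau\Big)+o(\delta),$$

where the sum is over the $\nu$ possible signs of $P_T$. Concavity of $G$ proves (b).

For (a), constants may depend on $M$ and $L$, and all estimates are uniform over strategies. Let $\mathcal F_n$ be generated by the encoder's randomness and the gains before time $n$. Set $u_n=0$ for $n>LT$, and define

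$$\xi_j=\sum_{i=0}^{T-1}\frac{u_{jT+i}}{P_{jT+i+1}},\qquad\xi=\sum_{j=1}^L\xi_j,\qquad c_j=\sum_{i=0}^{T-1}\mu^{i-1}u_{jT+i},\qquad r_j=\frac{c_j}{P_{jT}}.$$

Since $Z_{n_*}=P_{n_*}(1-\xi)$, the quantity to be bounded is

$$1-\mathbb EZ_{n_*}^2=2\tilde{\mathbb E}\xi-\tilde{\mathbb E}\xi^2.\tag{12}$$

We may assume it is nonnegative. The controls in period $j$ are determined by $Y^j$, so

$$\tilde{\mathbb E}[\xi_j\mid\mathcal F_{jT+1}]=\mu r_j/B_{jT},\qquad\tilde{\mathbb E}[\xi_j\mid\mathcal F_{jT}]=\mu^2r_j.\tag{13}$$

The variable $c_j$ takes at most $M^L$ values. For $K\le n\le jT-T/2$, the local limit theorem bounds the density of $\ln|P_{jT}|$ given $\mathcal F_n$ by $C/\tau$. Summing over the values of $c_j$ gives, for such $n$ and any $h>0$,

$$\tilde{\mathbb E}\big[|r_j|\mathbf 1_{|r_j|\le h}\mid\mathcal F_n\big]\le Ch/\tau.\tag{14}$$

**Step 1: the controls are small.** Apply Proposition 6.3 to $Z_n-P_n$. It gives

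$$\tilde{\mathbb E}r_j^2=\mathbb Ec_j^2\le C\sum_n\mathbb Eu_n^2\le C\,\tilde{\mathbb E}\xi^2.$$

By (12)–(14),

$$\tilde{\mathbb E}\xi^2\le2\sum_j\tilde{\mathbb E}|r_j|\le Ch/\tau+(C/h)\,\tilde{\mathbb E}\xi^2.$$

Taking $h$ to be a large constant yields $\tilde{\mathbb E}\xi^2\le C/\tau$. Consequently, for $0\le i<T$,

$$\tilde{\mathbb E}r_j^2\le\frac C\tau,\qquad\tilde{\mathbb E}\Big|\frac{u_{jT+i}}{P_{jT+i+1}}\Big|\le\beta^{i+1}(\mathbb Eu_{jT+i}^2)^{1/2}\le\frac{C\beta^i}{\sqrt\tau}.\tag{15}$$

**Step 2: the periods decouple.** Let $h=\ln T$, and define

$$t_j=\frac{\mu r_j}{B_{jT}}\,\mathbf 1\{|r_j|\le h,\ |B_{jT}|\ge1/h\},\qquad t=\sum_jt_j.$$

Then $|t_j|\le h^2$ and $\tilde{\mathbb E}|t_j|\le C/\sqrt\tau$. By (14), $\tilde{\mathbb E}[|t_j|\mid\mathcal F_n]\le Ch/\tau$ for $K\le n\le jT-T/2$.

We use the inequality $\xi^2\ge2\xi t-t^2$. By (13) and (15), the diagonal terms are

$$\tilde{\mathbb E}\xi_jt_j=\tilde{\mathbb E}t_j^2=\mu^2\,\mathbb P(|B|\ge1/h)\,\tilde{\mathbb E}[r_j^2\mathbf 1_{|r_j|\le h}]=\mu^2\tilde{\mathbb E}[r_j^2\mathbf 1_{|r_j|\le h}]-o(1/\tau).$$

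For $i<j$, each of the three cross terms is $o(1/\tau)$:

- Conditioning on $\mathcal F_{iT+1}$ gives $\tilde{\mathbb E}|t_it_j|\le Ch\tau^{-3/2}$.
- Split $\xi_i$ after its first $\lfloor T/2\rfloor$ terms. Condition on the first part, and use $|t_j|\le h^2$ on the second. By (15), $\tilde{\mathbb E}|\xi_it_j|\le Ch\tau^{-3/2}+Ch^2\beta^{T/2}$.
- By (13), $\tilde{\mathbb E}t_i\xi_j=\mu^2\tilde{\mathbb E}t_ir_j$. The event $|r_j|\le h^3$ contributes at most $Ch^3\tau^{-3/2}$ in absolute value, by (14). Its complement contributes at most $h^2\,\tilde{\mathbb E}r_j^2/h^3\le C/(h\tau)$.

Also $\tilde{\mathbb E}[|r_j|\mathbf 1_{|r_j|>h}]\le C/(h\tau)$. Substituting these estimates in (12) gives

$$1-\mathbb EZ_{n_*}^2\le\mu^2\sum_j\tilde{\mathbb E}\chi(r_j)+o(1/\tau).\tag{16}$$

**Step 3: the strategy defines a play of the game.** Put $S_0=0$ and, in this step,

$$S_j=\frac{\ln|P_{jT}|-jmT}\tau,\qquad z(\mathbf y)=\frac{\ln|c_j(\mathbf y)|-jmT}\tau,$$

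for strings $\mathbf y$ of length $j$. We have $\chi(r_j)\le\sum_y\chi(c_j(Y^{j-1}y)/P_{jT})$. By (6), the right side of (16) is therefore at most $2\mu^2/(\nu\tau)$ times the $\tilde{\mathbb P}$-mean of (3), plus $o(1/\tau)$.

The rule $z(Y^j)\le S_j$ fails only if $|r_j|>1$, which has probability $O(1/\tau)$ by (15). In particular, $z_*=\min_yz(Y^{j-1}y)$ satisfies $\tilde{\mathbb P}(S_j<z_*)=o(1)$. By Lemma 4.1, $z_*-S_{j-1}\to-\infty$ in probability, so this threshold earns $o(1)$.

After every string, lower one smallest threshold to $-\infty$ and relabel its symbol as $0$. The result is a tree in the sense of Definition 1. Lemma 4.4(i) bounds its mean reward by $V_L+o(1)$. ∎

## 7. Comparing the Schedules

*Proof of Theorem 1.1.*

**Evenly spaced bits.** By Theorem 1.2(a), the largest stabilizing period for $M=2$ satisfies $\varepsilon T^{3/2}\to2\mu^2\gamma_2/(\nu s)$. The rate is $1/T$, and Lemma 4.3 gives the bounds on $\gamma_2$.

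**Evenly spaced packets.** Take $T=\lfloor(1-2\eta)\varepsilon^{-1}\ln(1/\sigma^2)\rfloor$ and $M=\lceil\sqrt T\ln T\rceil$. Then $\Theta_-\to\ln(1/\sigma^2)$ in Theorem 1.2(b), so this pair stabilizes for small $\varepsilon$. Letting $\eta\to0$ gives the upper bound.

Any stabilizing pair with a smaller rate has $T\ge\varepsilon^{-1+o(1)}$, because $M\ge2$. Enlarging the alphabet cannot hurt, so we may apply Theorem 1.2(b) with $\max(M,M_0)$ for a large constant $M_0$. It gives both

$$\varepsilon T\le C\max(M,M_0)/\sqrt T\qquad\text{and}\qquad\varepsilon T\le(1+\eta)\ln(1/\sigma^2).$$

The first forces $M\ge\varepsilon^{-1/2+o(1)}$. The second then gives the matching lower bound on $(\log_2M)/T$.

**Bursts.** Take $M=2$ and $C_0=1$. By Lemma 5.2, we can fix $N_1$ and $T$ such that Theorem 5.1(i) holds at $\varepsilon=0$ with blocks of length $N_1$. Call the resulting strategy, with $H=0$, the inner strategy. Its parameters, and $\delta$, do not depend on $\varepsilon$.

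We build a block code of much greater length $N$. It sends the integer $v\in[-N^2,N^2]$ nearest to $S_0$, using $b=\lceil3\log_2N\rceil$ bits. At stage $j_0=b+4$ it starts the inner strategy with the guess $\exp(j_0mT+\tau v)$. It runs $n$ inner blocks and is then silent.

By (10) with $j_0$ in place of $N$, the inner strategy starts with $\mathbb E\Phi\le C^bZ_0^2$. Silence preserves the second moment in (2). The long code therefore has contraction $n\delta/4-C\ln N$.

Choose $n=\lceil8\varepsilon NT/\delta\rceil$. For $\varepsilon$ small and then $N$ large, the inner blocks fit, and the contraction exceeds $\varepsilon NT+\delta$. By Theorem 5.1(ii), the system is stabilized. Only the first $j_0+nN_1$ transmission times of each long block are used. This is a periodic schedule, and its rate is at most $9N_1\varepsilon/\delta$ for large $N$.

The lower bound is the usual counting argument. Suppose $k_n$ bits are sent before time $n$, and condition on all gains and noises except $A_1$. Then $X_n$ equals $A_1X_1A_2\cdots A_{n-1}$ minus one of at most $2^{k_n}$ numbers. A variable with a density has mean squared distance at least $c/k^2$ from every $k$-point set, for some $c>0$. Hence $\mathbb EX_n^2\ge c'e^{\varepsilon n}4^{-k_n}$ with $c'>0$, and the rate is at least $\varepsilon/(2\ln2)$. ∎

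## 8. Conclusion and Future work

Under Assumption A, the average bit rate does not determine whether a system with a random gain is second-moment stabilizable. Near the stability boundary, spreading single bits evenly costs a factor of order $\varepsilon^{-1/3}$ compared with sending them in bursts.

Three constants remain to be settled. We have characterized $\gamma_M$ but have no closed form for it. We have not found the leading constant of $R_{\rm any}$. For positive gains, the bounds in Theorem 1.2(b) differ by a factor of two in $M$, because a successful control leaves the sign of the state uncertain.

Our converse relies on the quadratic criterion. It would be interesting to know whether the exponent $2/3$ also governs other moments, stability in probability, and products of random matrices.
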